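# A Near-Quadratic Label-Correcting Algorithm for FIFO Dynamic Networks with Bounded Integer Times and No Negative Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider earliest arrival paths in a network with $N$ nodes and $M$ arcs whose travel times depend on the time of departure, obey the first-in-first-out (FIFO) rule, and may be negative. Kaufman and Smith showed that, in the absence of negative cycles, label-correcting methods retain their static bounds, which gives $O(NM)$ time. For the same problem with integer times, we give a deterministic algorithm running in $O(N^2\log^3N\log^2U)$ time, where $U$ is a known bound on the earliest arrival times. It uses the travel time functions only through evaluations, each counted as one step. For dense networks with $U$ polynomial in $N$, this replaces a cubic bound by one that is optimal up to logarithmic factors. Negative cycles need be excluded at only one departure time per node. For continuous time, under a Lipschitz condition, we obtain an additive approximation.

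## 1 Introduction

In a dynamic network, the time at which a vehicle leaves an arc is a function of the time at which it enters. The network is FIFO if each of these functions is nondecreasing. The same model describes other quantities carried along a route, and some of them can decrease. The energy missing from the battery of an electric vehicle falls on a downhill link, by an amount that may depend on the state of charge. The time shown by a local clock may fall when one moves between nodes whose clocks disagree. In such networks an arc may have negative "travel time," although no round trip does.

With negative arcs, the node with the smallest label need not be finished, so Dijkstra's method fails. The standard remedy is the Bellman–Ford method, which may examine every arc about $N$ times. Much faster methods are now known for static networks, but they rely on arc lengths being constants that can be added and shifted. To our knowledge, no subcubic method has been available for general FIFO networks with negative arcs, even when all times are polynomially bounded integers.

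We will show that, for integer times and no negative cycles, $O(N^2\log^3N\log^2U)$ steps suffice, where $U$ bounds the earliest arrival times. Each node keeps optimistic estimates of its final label, and arcs that look poor even under these estimates are set aside. An arc needed by an optimal path can be set aside only when many other nodes have estimates that bracket their final labels. Refining the estimates then advances many binary searches at once, so such errors cannot be frequent.

## 2 Literature Review and Synopsis

Cooke and Halsey [7] solved the time-dependent problem by a recursion over nodes and times, and Dreyfus [10] proposed applying Dijkstra's method directly. Kaufman and Smith [17] proved a principle of optimality for FIFO networks without negative cycles (their Theorem 2). They deduced that label-setting and label-correcting algorithms keep their static worst-case bounds (their Theorems 4 and 5). See also Orda and Rom [20] and the survey by Dean [8].

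For nonnegative travel times this gives $O(M+N\log N)$ time using Fibonacci heaps [12], a case that we do not improve. In the full model of [17], which allows negative travel times, it gives the $O(NM)$ bound of the Bellman–Ford method [2]. With integer labels in $[0,U)$ there is also the elementary bound $O(MU)$, since each label can fall fewer than $U$ times. We know of no earlier general bound better than $O(M\min\{N,U\})$. This is the bound we will improve, under a weaker hypothesis on cycles.

For static integer lengths, Goldberg [13] improved on Bellman–Ford by scaling. Bernstein, Nanongkai and Wulff-Nilsen [4] obtained near-linear time, and Haeupler, Jiang and Saranurak [14] did so deterministically. For static real lengths, the first improvement was Fineman's [11]. Khanna and Song [18] and Li, Li and Zhang [19] then reached $N^{2+o(1)}$, and Hair, Li, Li and Zhang [15] reached $M^{1+o(1)}$. These algorithms use node potentials to remove negative lengths. Dorfman, Kaplan, Tarjan and Zwick [9] explain how potentials also handle electric vehicles whose consumption on each arc is a constant, truncated by the limits of the battery. We will see that such potentials need not exist in a FIFO network.

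Atalig et al. [1] prove an $\Omega(N^3)$ lower bound for algorithms restricted to relaxations and certain comparison queries. Our algorithm lies outside their model, because it reads the binary digits of labels and evaluates arcs at times that are not labels.

Several of our ingredients have precedents. He, Boland, Nemhauser and Savelsbergh [16] derive lower bounds from time intervals that are refined adaptively, for other time-dependent objectives. Working with a small, changing subset of the constraints goes back at least to Clarkson [6]. Our buckets of doubling size resemble the logarithmic method of Bentley and Saxe [3]. What we add is the rule that ties the buckets to the refinement of intervals, and the two counting arguments of Lemmas 4 and 5.

Section 3 gives the model and a form of the principle of optimality that resolves ties. Section 4 gives the algorithm and the main result, Theorem 6. Section 5 treats continuous time. The only outside result used in the proofs is that the $k$ smallest of $s$ keys can be found deterministically in $O(s)$ time [5].

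## 3 Modelling and Optimality with Negative Travel Times

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $\mathcal A\subseteq\mathcal N\times\mathcal N$ be a set of $M$ arcs. Every node is assumed reachable from node 1. Times belong to $T=\{0,1,2,\dots\}$. A vehicle that enters arc $(i,j)$ at time $t$ reaches $j$ at time
$$a_{ij}(t)=t+c_{ij}(t)\in T,$$
where the travel time $c_{ij}(t)$ may have either sign. An evaluation of $a_{ij}$, an arithmetic operation and a comparison each count as one step.

The trip starts at node 1 at a given time $t_0\in T$ and proceeds without waiting. Paths may repeat nodes. Let $f_j$ be the earliest arrival time at $j$ over all paths; the minimum exists because $T$ is well ordered. Extending an optimal path by one arc gives
$$f_j\le a_{ij}(f_i)\qquad\text{for all }(i,j)\in\mathcal A. \tag{1}$$

**Assumption 1** (FIFO) *Each function $a_{ij}$ is nondecreasing.*

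A cycle begun at time $t$ is *negative* if it ends before time $t$. Kaufman and Smith exclude negative cycles at all times. We need less.

**Assumption 2** *For each node $i$, no cycle begun at $i$ at time $f_i+1$ is negative.*

Even when there are no negative cycles at any time, negative arcs cannot always be removed by a potential. Consider two nodes whose clocks show $0,1,2,3,4,\dots$ at the following true times:

- node 1: $0,1,2,5,6,\dots$
- node 2: $0,2,3,4,5,\dots$

Travel in either direction is instantaneous, and an arrival is recorded at the first tick of the destination's clock that is not earlier than the departure. This network is FIFO, and it has no negative cycle because true time never decreases. Yet $c_{12}(2)=c_{21}(4)=-1$. Hence no constants $p_1,p_2$ make $c_{ij}(t)+p_i-p_j$ nonnegative on both arcs at all times.

Our algorithm will rank the arcs entering a node. Ties need care, because an arrival function may be constant on an interval. Call $(i,j)$ *tight* if $a_{ij}(f_i)=f_j$, and *flat* if $a_{ij}(f_i+1)=f_j$. By (1) and Assumption 1, every flat arc is tight, and
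$$t>f_i\ \text{ and }\ a_{ij}(t)\le f_j\quad\Longrightarrow\quad (i,j)\text{ is flat and }a_{ij}(t)=f_j. \tag{2}$$

**Lemma 1** *Under Assumptions 1 and 2, no cycle of tight arcs contains a flat arc. Moreover, $f_1=t_0$, and every node can be reached from node 1 along tight arcs.*

**Proof:** Suppose a cycle of tight arcs contains a flat arc $(i,j)$. Begin the cycle with this arc at time $f_i+1$. We reach $j$ at time $f_j$ and each later node $k$ at time $f_k$. We therefore return to $i$ at time $f_i$, contrary to Assumption 2.

Now consider the graph of tight arcs, and let $K$ be a strong component that no tight arc enters from outside. Among the paths in $(\mathcal N,\mathcal A)$ that leave node 1 at time $t_0$ and reach some $j\in K$ at time $f_j$, choose one with the fewest arcs. Suppose it has a last arc $(i,j)$, entered at time $t\ge f_i$. Then
$$f_j=a_{ij}(t)\ge a_{ij}(f_i)\ge f_j,$$
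so the arc is tight and $i\in K$. By the choice of path, $t>f_i$, so the arc is flat by (2). Both its ends lie in $K$, so it lies on a cycle of tight arcs, which is impossible.

The chosen path therefore has no arcs. This means that $1\in K$ and $f_1=t_0$. Since every node can be reached along tight arcs from some such component $K$, the lemma follows. ■

From now on, pairs consisting of a time and a node are compared lexicographically.

**Theorem 2** (Principle of Optimality with Ties Resolved) *Under Assumptions 1 and 2, there is a spanning tree $\mathcal G$ of tight arcs, directed away from node 1, with the following property. For all $(i,j)\in\mathcal G$, $(k,j)\in\mathcal A$ and $t\in T$,*
$$\big(a_{kj}(t),k\big)<\big(f_j,i\big)\quad\Longrightarrow\quad t\le f_k. \tag{3}$$

**Proof:** Lemma 1 gives a spanning tree of tight arcs directed away from node 1. For each $j\ne1$ that is entered by some flat arc, replace the tree arc into $j$ by the flat arc into $j$ with the smallest tail. Call the result $\mathcal G$.

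Exactly one arc of $\mathcal G$ enters each $j\neq1$, and none enters node 1. A directed cycle in $\mathcal G$ would have to use a replacement arc, so it would be a cycle of tight arcs containing a flat arc. By Lemma 1 there is no such cycle, and $\mathcal G$ is a tree.

Suppose the left side of (3) holds with $t>f_k$. By (2), the arc $(k,j)$ is flat and $a_{kj}(t)=f_j$, so $k<i$. But since $j$ is entered by a flat arc, $(i,j)$ is the flat arc into $j$ with the smallest tail. This is a contradiction. ■

Every path of $\mathcal G$ from node 1 reaches each of its nodes at the earliest possible time. The algorithm will not know $\mathcal G$; we use it only in the analysis.

## 4 Solution by Deferred Relaxation

Let $U=2^b$, with $b\ge1$, be larger than $t_0$ and than every $f_j$. Such a bound can be found in $O(M)$ steps by evaluating arrival times along any spanning tree directed away from node 1. If all travel times are at most $C\geq0$, any power of two above $\max\{1,\,t_0+NC\}$ will do. Put
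$$L=\lceil\log_2N\rceil,\qquad R=N(bL+1).$$

A *block* is a subset of $\{0,\dots,U-1\}$ of the form $\{q2^p,\dots,(q+1)2^p-1\}$, for integers $p,q\ge0$. Two blocks are either nested or disjoint. Each time below $U$ belongs to exactly $b$ blocks with more than one element. For $0\le x<y<U$, let $X(x,y)$ be the lower half of the smallest block containing both $x$ and $y$. It contains $x$, and all its elements are less than $y$.

The algorithm maintains three kinds of objects.

1. **Labels.** Each node $i$ has a label $d_i$. Initially $d_1=t_0$, and the other labels are any values with $f_i\le d_i<U$, for instance $U-1$.
2. **Windows.** For each *level* $\ell=0,\dots,L-1$, node $i$ has a block $W_\ell(i)$ containing $d_i$. Its least element serves as an optimistic estimate of $f_i$. Initially every window is $\{0,\dots,U-1\}$.
3. **Buckets.** The arcs entering $j$ are partitioned into $B_0(j),\dots,B_L(j)$. Initially all are in $B_0(j)$.

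To *recall* an arc $(i,j)$ is to move it from a higher bucket to $B_0(j)$. To *relax* it is to set
$$d'_j\leftarrow\min\{d'_j,\ a_{ij}(d_i)\},$$
where $d'_j$ is a temporary copy of the label of $j$.

The algorithm performs rounds $r=0,1,\dots,R-1$, each consisting of three steps.

> **Step 1 (halving).** For each level $\ell$ such that $2^\ell$ divides $r$, replace every window $W_\ell(i)$ with more than one element by the half containing $d_i$, and recall all arcs in all buckets $B_{\ell+1}(j)$.
>
> **Step 2 (relaxing and deferring).** For each node $j$, set $d'_j=d_j$ and relax the arcs of $B_0(j)$. Then, for $\ell=0,\dots,L-1$ in order, if $|B_\ell(j)|\ge2^{\ell+1}$, *compact* this bucket:
>
> - relax all its arcs;
> - give each of its arcs $(i,j)$ the key $\big(a_{ij}(\min W_\ell(i)),\,i\big)$;
> - keep the $2^\ell$ arcs with the smallest keys, and move the others to $B_{\ell+1}(j)$.
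>
> **Step 3 (updating).** For each node $i$ and each level $\ell$ with $d'_i\notin W_\ell(i)$, replace $W_\ell(i)$ by $X(d'_i,d_i)$, and recall every arc $(i,j)$ that lies in $B_{\ell+1}(j)$. Then set $d_i=d'_i$ for all $i$.

Thus an arc $(i,j)$ in $B_{\ell+1}(j)$ is recalled whenever $W_\ell(i)$ changes. The optimistic estimates only decide which arcs are deferred; they are never used in a relaxation. Labels never increase, and under Assumption 1 they always satisfy $d_j\ge f_j$, because $d_i\ge f_i$ implies $a_{ij}(d_i)\ge a_{ij}(f_i)\ge f_j$.

If Step 3 replaces any window of $i$, we say that $i$ makes an *exit* in that round. The *height* of the exit is the largest level whose window is replaced. An *$\ell$-epoch* is a sequence of rounds $q2^\ell,\dots,(q+1)2^\ell-1$. Within an $\ell$-epoch, Step 1 acts on levels $\ell$ and above only in the first round.

### The behavior of the windows

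**Lemma 3** *The following hold for each node $i$.*

*(a) Between steps, $d_i\in W_0(i)\subseteq W_1(i)\subseteq\dots\subseteq W_{L-1}(i)$. An exit of height $h$ replaces exactly the windows of levels $0,\dots,h$, and makes them equal.*

*(b) For each level $\ell$, no block is halved more than once as the window $W_\ell(i)$.*

*(c) In any $\ell$-epoch, Step 3 replaces $W_\ell(i)$ at most $b$ times.*

**Proof:** (a) Blocks containing $d_i$ are nested in order of size. Step 1 acts on an initial segment of the levels, so it preserves the order of the sizes. By nesting, the windows that miss $d'_i$ in Step 3 are those of an initial segment $0,\dots,h$, and all of them become $X(d'_i,d_i)$. If $h<L-1$, then $W_{h+1}(i)$ contains both $d'_i$ and $d_i$, so it contains $X(d'_i,d_i)$.

(b) Suppose the window $Y$ is halved when the label is $y\in Y$. Until Step 3 next replaces this window, it is a proper subset of $Y$. Every later replacement lies entirely below the label held just before it, and hence below $y$. Halving only shrinks a window. So the window never equals $Y$ again.

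(c) After a replacement, the window is the lower half $X$ of some block $Y$. It is not halved before the next replacement in the same epoch. At that replacement, $d_i\in X$ and $d'_i<\min X=\min Y$. The smallest block containing $d_i$ and $d'_i$ therefore properly contains $Y$, and the new window has at least $|Y|=2|X|$ elements. So successive replacements in an epoch produce strictly increasing sizes from $\{1,2,4,\dots,2^{b-1}\}$. ■

### The number of rounds

An arc of $\mathcal G$ deferred at level $\ell$ may hold up progress for $2^\ell$ rounds. The next lemma charges this delay to the $2^\ell$ arcs that were preferred to it.

**Lemma 4** *Under Assumptions 1 and 2, $d_j=f_j$ for every node $j$ after $R$ rounds.*

**Proof:** For the analysis, let the rounds continue indefinitely. Call $j$ *settled* if $d_j=f_j$. A settled node stays settled, and node 1 is settled from the start by Lemma 1.

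Consider a round $r$ that begins with some node unsettled. Choose an arc $(i,j)\in\mathcal G$ with $i$ settled and $j$ unsettled, and look at its bucket just after Step 1. If the arc is in $B_0(j)$, it is relaxed in Step 2. Since it is tight, $j$ is settled at the end of the round. There are at most $N-1$ rounds of this kind.

Otherwise the arc is in $B_{\ell+1}(j)$ for some level $\ell$, and we call round $r$ *blocked at level $\ell$*. The arc last entered this bucket through a compaction of $B_\ell(j)$ in some round $r'<r$, and it has not been recalled since. Hence $r'$ and $r$ lie in the same $\ell$-epoch, and $W_\ell(i)$ has not changed since that compaction. This window now contains $d_i=f_i$. By Assumption 1, the key that $(i,j)$ received in the compaction was therefore at most
$$\big(a_{ij}(f_i),i\big)=(f_j,i).$$

Let $(k,j)$ be any of the $2^\ell$ arcs kept by that compaction, and let $Y_k$ be the window $W_\ell(k)$ at that moment. Different arcs into $j$ have different tails, and hence different keys, so
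$$\big(a_{kj}(\min Y_k),k\big)<(f_j,i). \tag{4}$$
Theorem 2 gives $\min Y_k\le f_k$. At that moment we also have $f_k\le d_k$ and $d_k\in Y_k$. It follows that $f_k\in Y_k$.

Moreover, $|Y_k|>1$. Otherwise $d_k=\min Y_k$, and by (4) the relaxation of $(k,j)$ during the compaction would have settled $j$ in round $r'$.

The label of $k$ never increases and never falls below $f_k$, so it never leaves $Y_k$. Thus $W_\ell(k)$ remains equal to $Y_k$ until it is halved at the start of the next $\ell$-epoch.

Call a pair $(k,Y)$ *useful* if $k$ is a node and $Y$ is a block with $f_k\in Y$ and $|Y|>1$. There are exactly $Nb$ useful pairs. We have shown that, whenever an $\ell$-epoch contains a round blocked at level $\ell$, at least $2^\ell$ useful pairs are halved at level $\ell$ at the start of the next $\ell$-epoch. By Lemma 3(b), each pair is halved at this level at most once. So there are at most $Nb/2^\ell$ such epochs, and at most $Nb$ rounds are blocked at level $\ell$.

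Summing over the levels, at most $N-1+NbL<R$ rounds begin with an unsettled node. ■

### The number of recalls

It remains to bound the work. The difficulty is that recalled arcs return to low buckets, where they might be recalled again and again by small changes of label. The nesting of the windows prevents this.

**Lemma 5** *The algorithm makes at most $24\,bLNR$ recalls.*

**Proof:** At the end of Step 2,
$$|B_p(j)|<2^{p+1}\qquad\text{for all }j\text{ and }p=0,\dots,L. \tag{5}$$
For $p<L$ this follows from the compaction rule, and for $p=L$ from $|B_L(j)|\le N\le2^L$. Buckets with $p\ge1$ gain no arcs outside Step 2.

Fix a level $\ell$ and an $\ell$-epoch. Step 1 acts on level $\ell$ once in this epoch, and by (5) it then recalls fewer than $2^{\ell+2}N$ arcs from the buckets $B_{\ell+1}(j)$.

Next consider the exits of height exactly $\ell$ in this epoch. Let $S$ be the set of arcs lying in buckets of index at most $\ell+1$ at the end of Step 2 of the epoch's first round. All exits of the epoch occur after this moment, and (5) gives $|S|<2^{\ell+3}N$.

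We claim that every arc recalled by these exits belongs to $S$. Suppose an exit of $i$ of height $\ell$ recalls an arc $(i,j)\notin S$. The arc was in a bucket of index at least $\ell+2$ when $S$ was defined, and it is now in a bucket of index at most $\ell+1$. So it was recalled in between. The first such recall took it from a bucket of index at least $\ell+2$.

That recall was not made by Step 1, which does not act on levels $\ell$ and above during the rest of the epoch. It was therefore made by an earlier exit of $i$, of height at least $\ell+1$. By Lemma 3(a), this earlier exit made $W_\ell(i)=W_{\ell+1}(i)$. Neither window is halved during the rest of the epoch, and Step 3 treats equal windows alike, so they remain equal. But then no later exit of $i$ in the epoch has height exactly $\ell$. This contradiction proves the claim.

By Lemma 3(c), each node makes at most $b$ exits of height $\ell$ in the epoch. These exits therefore cause at most $b|S|<2^{\ell+3}bN$ recalls.

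Since $2^\ell<N\le R$, the number of $\ell$-epochs, counting a final incomplete one, is at most $2R/2^\ell$. Every recall has been counted for some level and epoch. The total is at most
$$\sum_{\ell=0}^{L-1}\frac{2R}{2^\ell}\left(2^{\ell+2}N+2^{\ell+3}bN\right)=(8+16b)LNR\le24\,bLNR.\qquad■$$

**Theorem 6** *Suppose a dynamic network with times in $\{0,1,2,\dots\}$ satisfies Assumptions 1 and 2, as does every FIFO network without negative cycles. Given a bound $U\ge2$ exceeding every $f_j$, all earliest arrival times and a tree of optimal paths can be computed deterministically in*
$$O(N^2\log^3N\log^2U)$$
*steps, using $O(M+N\log N)$ words of storage.*

**Proof:** Round $U$ up to a power of two. By Lemma 1 it exceeds $t_0=f_1$. Run the algorithm. By Lemma 4 the final labels are the $f_j$, and by Lemma 1 a search from node 1 along tight arcs then finds a tree of optimal paths in $O(M)$ steps.

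Keep each arc in two doubly linked lists, one indexed by its head and bucket number, and the other by its tail and bucket number. Keep also the size of each bucket. An arc can then be moved in constant time, and the arcs to be recalled can be listed in constant time each. Together with the windows, this takes $O(M+NL)$ words.

Using linear-time selection [5], a compaction of a bucket with $s$ arcs takes $O(s)$ steps. It moves at least $s/2$ arcs up by one bucket. An arc can move up at most $L$ times before its first recall, and at most $L$ times from each recall until the next or until termination. By Lemma 5, all compactions together take
$$O\big(L(M+bLNR)\big)$$
steps. This bound also covers the recalls.

The initial relaxation of $B_0(j)$ in Step 2 either involves at most one arc, or is followed by a compaction of $B_0(j)$ to which it can be charged. The remaining work, including the computation of the blocks $X(d'_i,d_i)$, takes $O(N(L+b))$ steps per round. Since $M\le N^2$ and $R=O(NbL)$, the total is $O(N^2L^3b^2)$. ■

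For dense networks with $U$ polynomial in $N$, the bound is optimal up to logarithmic factors. To see this, divide the nodes other than node 1 into two sets of nearly equal size. Join node 1 to each node of the first set with travel time 0, and each node of the first set to each node of the second with travel time 1. A correct deterministic algorithm must evaluate all $\Omega(N^2)$ arcs between the sets. If it missed one, changing that arc's travel time to 0 would change the answer without changing the execution.

Assumption 2 need not be verified in advance, since the bound on the number of steps does not use it. Take as initial labels the arrival times along a spanning tree, with $U$ larger than all of them. Every label is then always the arrival time of an actual path. After $R$ rounds, test whether $d_j\le a_{ij}(d_i)$ for every arc. If so, Assumption 1 and induction along any path from node 1 to $j$ show that the path arrives no earlier than $d_j$. The labels are then optimal. If the test fails, the labels are not optimal, by (1), and Lemma 4 shows that the network has a negative cycle.

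The model also accommodates a hard limit $Q$, such as a battery capacity, beyond which travel is infeasible. Let $a_{ij}(t)=Q+1$ for an infeasible traversal with $t\le Q$, and let $a_{ij}(t)=t$ for $t>Q$. If the original functions are nondecreasing, with infeasibility read as $+\infty$, and no feasible cycle is negative, then the new network is FIFO and has no negative cycles. For $t_0\le Q$, Theorem 6 applies with $U=Q+2$. This covers consumption that depends on the state of charge in any FIFO manner.

## 5 Continuous-Time Dynamic Networks

Now let $T=[0,\infty)$, and count rounding to an integer as one step. Suppose the network is FIFO and has no negative cycles at any time. Deleting a cycle from a path then cannot delay its arrival, so each $f_j$ is attained on a simple path. Rounding errors can grow along a path, and we need a bound on this growth.

**Assumption 3** *There is a known $\Lambda\ge1$ such that delaying the start of any simple path by $x\geq0$ delays its arrival by at most $\Lambda x$.*

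**Theorem 7** *Suppose a continuous-time FIFO network has no negative cycles and satisfies Assumption 3. Given $\varepsilon>0$ and a bound $H\ge\max_jf_j$, one can compute a tree whose path from node 1 to each node $j$ arrives by time $f_j+\varepsilon$, in*
$$O\Big(N^2\log^3N\,\log^2\big(N\Lambda(1+H/\varepsilon)\big)\Big)$$
*steps.*

**Proof:** Let $\delta=\varepsilon/(N\Lambda)$. Define a network with integer times by
$$\hat a_{ij}(q)=\left\lceil a_{ij}(q\delta)/\delta\right\rceil,\qquad \hat t_0=\lceil t_0/\delta\rceil,$$
and let $\hat f_j$ be its earliest arrival times. This network is FIFO. By induction along any path begun at $q$, its rounded arrival time multiplied by $\delta$ is at least its true arrival time when begun at $q\delta$. Hence the rounded network has no negative cycles.

Take a simple optimal path to $j$ in the original network. Following it in the rounded network involves at most $N$ roundings, including that of $t_0$. Introduce these one at a time, from first to last. Each delays the start of the remaining, unrounded part of the path by less than $\delta$, and so delays the arrival by at most $\Lambda\delta$. Therefore
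$$\delta\hat f_j\le f_j+N\Lambda\delta=f_j+\varepsilon.$$
In particular, $\hat f_j\le N\Lambda(1+H/\varepsilon)$. Apply Theorem 6 to the rounded network, with $U$ the least integer above this bound. In the original network, the tree path to $j$ begun at $t_0\le\delta\hat t_0$ arrives no later than $\delta\hat f_j$. ■

### The scope of the improvement

When $U$ is polynomial in $N$, Theorem 6 improves the $O(NM)$ bound as soon as $M/N$ grows faster than $\log^5N$. It gives no improvement for networks of bounded degree, and we leave open whether a subquadratic algorithm exists for them. The bounds also depend on numerical precision: the charging argument of Lemma 4 uses the fact that a window can be halved only $\log_2U$ times. We make no claim about exact solution with arbitrary real times, and Theorem 7 offers no gain when $\Lambda$ is exponential in $N$.
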